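\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage{hyperref}
\SetKwInput{KwInput}{Input}
\SetKwInput{KwGlobal}{Global Parameter}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand\E{\mathbb{E}}
\newcommand\F{\mathcal{F}}
\newcommand\HH{\mathcal{H}}
\newcommand\I{\mathbb{I}}
\newcommand\X{\mathcal{X}}
\newcommand\ld{\mathrm{Ldim}}
\newcommand\ber{\mathrm{Ber}}
\newcommand\eps{\varepsilon}
\newcommand\link{\leftrightarrow}

\title{Private Online Learning against an Adaptive Adversary\\ under Every Definition of Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
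We study how many mistakes a private online learner must make in $T$ rounds against an adaptive adversary. \citet{LWY25} showed that under approximate differential privacy a logarithmic number suffices for every Littlestone class, improving an earlier $\tilde O(\sqrt T)$ bound. We determine the optimal mistake bound for every binary concept class and every privacy definition that is closed under post-processing, mixtures and limits. The bound is tight up to an additive logarithmic term and factors that depend only on the dimensions of the class. The definition enters through a single function: the number of examples that must change to raise the probability of an event from $e^{-L}$ to a constant. In particular, under concentrated or Gaussian privacy, every infinite class that is learnable at all has optimal mistake bound $\Theta(\sqrt{T\log T})$, while under R\'enyi privacy of a fixed order the same classes have bound $\Theta(\log T)$. We also prove that, in both the realizable and the agnostic setting, privacy definitions give rise to exactly three families of learnable classes: finite classes, classes of finite representation dimension, and Littlestone classes.
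\end{abstract}

\section{Introduction}

A deployed model is often updated on data from people who have seen its earlier versions and reacted to them. Online learning against an adaptive adversary models this feedback. Differential privacy (DP)~\citep{DMNS06} adds the requirement that the whole sequence of published models reveal little about any one example.

Without privacy, a class can be learned online exactly when its Littlestone dimension $d$ is finite~\citep{Lit88,BPS09}, and adaptivity costs nothing. With privacy, two opposite answers are known. Under approximate DP, \citet{GL21} obtained $O_d(\log T)$ mistakes against an oblivious adversary but only $\tilde O_d(\sqrt T)$ against an adaptive one, and asked whether the gap is real. \citet{LWY25} showed that it is not: $O_d(\log(T/\delta)/\eps)$ mistakes suffice against an adaptive adversary. Under pure DP, in contrast, point functions can be learned against an oblivious adversary and cannot be learned against an adaptive one~\citep{LWY24}.

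Between these two definitions lie the ones commonly used to account for repeated releases: concentrated, R\'enyi and Gaussian DP~\citep{BS16,Mir17,DRS22}. The logarithmic mistake bound does not carry over to any of them, because it relies on a stability-based histogram, whose output can have positive probability on one input and probability zero on a neighbor. So the question behind these works remains. What does an adaptive adversary force a learner to reveal, and which privacy guarantees can afford it?

\subsection{Our Contributions}

We answer this question for all privacy definitions at once. A privacy definition specifies which pairs of distributions are close enough to be the outputs on neighboring inputs. We assume only the post-processing and convexity axioms of \citet{KL10}, together with a closedness condition (Definition~\ref{def:privacy}). Every such definition permits pure $\eps$-DP for some $\eps\in(0,1]$. Its \emph{cost function} $\kappa(L)$ is the least number of steps between neighboring inputs that can raise the probability of an event from $e^{-L}/2$ to $1/2$.

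Our main result expresses the optimal mistake bound in terms of $\kappa$. It involves the representation dimension, which characterizes pure private PAC learning~\citep{BNS19}.

\begin{theorem}\label{thm:main}
Fix a privacy definition and a horizon $T\ge2$. Let $\HH$ be a class with $2\le|\HH|\le\infty$, Littlestone dimension $d<\infty$ and representation dimension $r$. Put
\[
k^\star=\begin{cases}
\min\big\{k\in[T]:\ k\ge\kappa\big(\min\{\ln|\HH|,\ T\ln(T/k)\}\big)\big\}&\text{if } r<\infty,\\[2pt]
\min\{T,\ \kappa(\infty)\}&\text{if } r=\infty.
\end{cases}
\]
In the realizable setting, the optimal expected mistake bound of a private learner against an adaptive adversary is
\[
\Omega(k^\star/d)\qquad\text{and}\qquad O_{d,r}\big(k^\star+\eps^{-1}\log T\big).
\]
The hidden constants do not depend on the privacy definition. When $r=\infty$ they depend only on $d$.
\end{theorem}

The formula has a simple reading. To make only $k$ mistakes, the learner must either identify the target or reveal about $\ln(T/k)$ new nats of information about it \emph{in every round}. The adversary can arrange that $O(k)$ examples bear the privacy cost of all this information. Table~\ref{tab:rates} lists the resulting rates. Point functions belong to the middle type of class, and lines over finite fields of unbounded size belong to the last~\citep{BNS19,FX15}.

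\begin{table}[ht]
\centering\small
\begin{tabular}{lcccc}
\toprule
Privacy definition & $\kappa(L)$ & $\HH$ finite & $\HH$ infinite, $r<\infty$ & $d<r=\infty$\\
\midrule
Pure & $\Theta(L)$ & $O(\log T)$ & $\Theta(T)$ & $\Theta(T)$\\
Concentrated, Gaussian & $\Theta(\sqrt L)$ & $O(\log T)$ & $\Theta(\sqrt{T\log T})$ & $\Theta(T)$\\
R\'enyi, one fixed order & $\Theta(\log L)$ & $O(\log T)$ & $\Theta(\log T)$ & $\Theta(T)$\\
Approximate, $e^{-T}\le\delta\le\frac1T$ & $\Theta(\min\{L,\log\frac1\delta\})$ & $O(\log T)$ & $\Theta(\log\frac1\delta)$ & $\Theta(\log\frac1\delta)$\\
\bottomrule
\end{tabular}
\caption{Optimal mistake bounds against an adaptive adversary. The class and all privacy parameters other than $\delta$ are fixed. Each entry holds for every class of the given type.}
\label{tab:rates}
\end{table}

Thus the square-root rate removed by \citet{LWY25} is the true rate once privacy is concentrated. For $\rho$-zero-concentrated DP (zCDP) with $2/T\le\rho\le1$, every infinite class with $r<\infty$ has optimal mistake bound $\Theta_\HH(\sqrt{T\log(\rho T)/\rho})$. This cost is due to adaptivity, since against an oblivious adversary these classes admit polylogarithmic mistake bounds even under pure DP~\citep{LWY24}. Every exponent in $(0,1)$ also occurs: requiring the R\'enyi divergence of each order $\alpha>1$ to be at most $\alpha^s$ gives $\Theta((T\log T)^{1/(s+1)})$. For approximate DP, our algorithm recovers the bound of \citet{LWY25}, with the factor $2^{2^{O(d)}}$ reduced to $(2d)^{O(d)}$.

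Our second contribution is a classification of learnability that includes the agnostic setting. Call a privacy definition \emph{bounded} if there is a constant $C$ with $P(E)\le C\,Q(E)$ for all close pairs $P,Q$ and all events $E$. Call it \emph{singular} if some close pair has $Q(E)=0<P(E)$ for some $E$, and \emph{intermediate} if it is neither. Pure DP is bounded and approximate DP is singular. Concentrated, R\'enyi and Gaussian DP are intermediate.

\begin{theorem}\label{thm:trichotomy}
Fix a privacy definition. In both the realizable and the agnostic setting, a class $\HH$ is privately online learnable against an adaptive adversary if and only if
\begin{itemize}
\item $\HH$ is finite, when the definition is bounded;
\item $\HH$ has finite representation dimension, when the definition is intermediate;
\item $\HH$ has finite Littlestone dimension, when the definition is singular.
\end{itemize}
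\end{theorem}

We also find the exponent of the agnostic regret whenever $\kappa$ has one. If $\kappa(L)=L^{c+o(1)}$, then every infinite class with $r<\infty$ has optimal regret $T^{\max\{1/2,c\}+o(1)}$.

\subsection{Related Work}

Private PAC learnability is characterized by the representation dimension under pure DP~\citep{BNS19,FX15} and by the Littlestone dimension under approximate DP~\citep{ABLMM22}. In that model, concentrated DP and many other stability notions lead to one of these two families~\citep{BS16,MSS23}. Theorem~\ref{thm:trichotomy} shows that an adaptive adversary splits the first of them.

The closest works are those of \citet{GL21} and \citet{LWY24,LWY25}, discussed above. For oblivious adversaries, \citet{Lyu25} obtained a mistake bound polynomial in $d$, and suggested that his method should give a singly exponential bound for adaptive ones. Lower bounds that grow with $T$ were proved by \citet{CLNSS24}, \citet{DSS24}, \citet{LWY24} and \citet{San26}. They use oblivious adversaries and are at most logarithmic in $T$.

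Adaptivity is also known to be expensive in private prediction from experts. \citet{AFKT23} proved linear lower bounds for pure DP and for very small $\eps$, and \citet{LY26} derived an $\tilde\Omega(\sqrt T)$ bound under approximate DP even when one expert is perfect. In those results the number of experts grows with $T$ and the learner must select one of them. Our lower bound applies to improper learners for a fixed class, which may have Littlestone dimension one.

\section{Preliminaries}

\subsection{Online Learning}

Let $\HH\subseteq\{0,1\}^\X$. We take $\X$ to be countable, only to avoid questions of measurability. In round $t\in[T]$ the learner publishes $h_t:\X\to\{0,1\}$, which need not lie in $\HH$. Simultaneously the adversary, who has seen $h_1,\dots,h_{t-1}$, chooses an example $(x_t,y_t)$, which is then given to the learner. The \emph{regret} is
\[
\sum_{t=1}^T\I[h_t(x_t)\ne y_t]-\min_{h\in\HH}\sum_{t=1}^T\I[h(x_t)\ne y_t].
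\]
In the \emph{realizable} setting the final sequence must be consistent with a member of $\HH$, and the regret is the number of mistakes. In the \emph{agnostic} setting the sequence is unrestricted. A class is \emph{learnable} if expected regret $o(T)$ can be guaranteed.

The Littlestone dimension is defined recursively. We set $\ld(\emptyset)=-1$ and $\ld(V)\ge0$ for $V\ne\emptyset$. For $j\ge0$, we have $\ld(V)\ge j+1$ exactly when some $x$ splits $V$ into parts $\{h:h(x)=0\}$ and $\{h:h(x)=1\}$ that both have dimension at least $j$. The VC dimension is at most $\ld(\HH)$. If $\ld(\HH)=\infty$, every learner can be forced to make $T/2$ mistakes in expectation.

\begin{fact}[\citealp{BPS09}]\label{fact:experts}
If $\ld(\HH)=d$, there are at most $(T+1)^d$ deterministic experts, each predicting a label in round $t$ from $x_1,\dots,x_t$, such that for every $x_1,\dots,x_T$ and $h\in\HH$ some expert predicts $h(x_1),\dots,h(x_T)$.
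\end{fact}

\subsection{Differential Privacy}

\begin{definition}[Privacy Definition]\label{def:privacy}
A \emph{privacy definition} is a symmetric relation $P\approx Q$ (``$P$ and $Q$ are close'') between distributions on a common space. It must hold for some pair $P\ne Q$ and satisfy the following.
\begin{itemize}
\item \emph{Post-processing.} Applying the same randomized map to a close pair gives a close pair.
\item \emph{Convexity.} If $P_\omega\approx Q_\omega$ for all $\omega$, then $\E_\omega P_\omega\approx\E_\omega Q_\omega$ for every distribution of $\omega$.
\item \emph{Closedness.} The set $\{(a,b)\in[0,1]^2:\ber(a)\approx\ber(b)\}$ is closed.
\end{itemize}
\end{definition}

For $(\eps,\delta)$-DP, closeness means $P(E)\le e^\eps Q(E)+\delta$ for all $E$, in both directions. R\'enyi DP bounds the R\'enyi divergence $D_\alpha$ in both directions for one order $\alpha>1$, and $\rho$-zCDP requires $D_\alpha\le\rho\alpha$ for all $\alpha>1$. These satisfy the axioms, as does every nontrivial $f$-DP guarantee of \citet{DRS22}, including Gaussian DP.

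Like \citet{LWY25}, we use the adaptive privacy game of \citet{JRSS23}.

\begin{definition}[Privacy with Adaptive Inputs]
An adversary interacts with the learner using arbitrary examples, which need not be realizable. In at most one adaptively chosen \emph{challenge} round it submits two examples, and the learner receives the one selected by a hidden bit. The adversary's \emph{view} consists of its own coins and $h_1,\dots,h_T$. The learner is \emph{private} if, for every adversary, the distributions of the view under the two values of the bit are close.
\end{definition}

Write $a\link b$ if $\ber(a)\approx\ber(b)$. A \emph{chain} of length $k$ is a sequence $a_0\link a_1\link\cdots\link a_k$.

\begin{definition}[Cost Function]
For $L\in[0,\infty]$, let $\kappa(L)$ be the least length of a chain from $e^{-L}/2$ to $1/2$, or $\infty$ if there is none.
\end{definition}

The next lemma is proved in Appendix~\ref{app:prelim}, where we also compute the cost functions in Table~\ref{tab:rates}. Inequalities between measures are meant setwise.

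\begin{lemma}\label{lem:basic}
Every privacy definition has the following properties.
\begin{enumerate}
\item[(a)] If $a\link b$, then $1-a\link1-b$ and $\theta a\link\theta b$ for $\theta\in[0,1]$. Also $a'\link b'$ for all $a',b'$ between $a$ and $b$.
\item[(b)] Let $a\link b$ with $a<b$. If $aP\le bQ$ and $(1-b)Q\le(1-a)P$, then $P\approx Q$. In particular, there is $\eps\in(0,1]$ such that $e^{-\eps}Q\le P\le e^\eps Q$ implies $P\approx Q$.
\item[(c)] If a chain of length $k$ starts at or below $e^{-L}/2$ and ends at or above $1/2$, then $\kappa(L)\le k$. The function $\kappa$ is nondecreasing and subadditive, $\kappa(L)\le\lceil L/\eps\rceil$, and $\kappa(\infty)=\sup_{L<\infty}\kappa(L)$.
\end{enumerate}
\end{lemma}

From now on $\eps$ denotes any number as in (b). We need one standard mechanism.

\begin{fact}[$\mathsf{AboveThreshold}$; see \citealp{DR14}]\label{fact:at}
There is a pure $\eps$-DP algorithm that is given a threshold $\tau$, reads up to $T$ bits, answers $\bot$ or $\top$ after each, and stops at the first $\top$. With probability at least $1-T^{-2}$, the sum of the bits read is at most $\tau+8\ln(2T^3)/\eps$ at every $\bot$, and at least $\tau-8\ln(2T^3)/\eps$ at a $\top$.
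\end{fact}

\subsection{Representation Dimension}

\begin{definition}
The \emph{representation dimension} of $\HH$ is the least integer $r\ge1$ for which there is a distribution $\mu$ over hypotheses with
\[
\mu\big\{u:\Pr_{x\sim D}[u(x)\ne h(x)]\le1/4\big\}\ge e^{-r}
\]
for every $h\in\HH$ and every distribution $D$ on $\X$. It is $\infty$ if there is no such $r$.
\end{definition}

This agrees with the definition of \citet{BNS19} up to an additive constant. Finite classes have $r<\infty$, and $r<\infty$ implies $\ld(\HH)<\infty$~\citep{FX15}.

\section{Realizable Online Learning}\label{sec:realizable}

In this section $|\HH|\ge2$ and $d=\ld(\HH)<\infty$. We describe the lower bound first, because it dictates the form of the algorithm.

\subsection{What an Adaptive Adversary Extracts}

Consider point functions on $N$ points, with target $c$, and a learner that makes $M\ll T$ mistakes. The adversary presents the positive example in about $32M$ random rounds. This forces the learner to label $c$ positive in most rounds. At other times the adversary presents negative examples, chosen by exponential weights that favor the points the learner has often labeled positive. The learner must usually reject these points, so the total weight grows slowly, while the weight of $c$ grows quickly. If $N$ is large, the final weights confine $c$ to an $e^{-\Omega(T\ln(T/M))}$ fraction of the domain.

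The negative examples are computed from the published hypotheses alone. Hence only $O(M)$ examples are responsible for locating $c$, and the cost function bounds how well they can do so. Since every large Littlestone class contains a large copy of the point functions, we obtain the following theorem, which is proved in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
Suppose a private learner for $\HH$ makes at most $M$ mistakes in expectation against every realizable adaptive adversary, and $K=\lceil32M\rceil\le T/16$. Then
\[
\kappa\big(\min\{\ln|\HH|,\ T\ln(T/K)\}\big)\le80(d+1)K.
\]
If $\HH$ has infinite representation dimension, then $\kappa(\infty)\le K$.
\end{theorem}

\subsection{A Matching Algorithm}

A matching learner faces three obstacles. The adversary need not fix the target in advance. A non-singular definition does not let the learner reliably name one of infinitely many hypotheses. Finally, the axioms provide no composition theorem. We take these in turn.

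\textbf{A score with few leaders.} We use a variant of the irreducibility technique of \citet{GGKM21} and \citet{Lyu25}. By the epsilon-net theorem~\citep{HW87}, there is an integer $p=O(d)$, with $p\ge d+1$, that has the following property.
\begin{quote}
(Net) For every $f:\X\to\{0,1\}$ and every finitely supported distribution $D$ on $\X$, there is a set of at most $p$ points such that each $h\in\HH$ agreeing with $f$ on it has $\Pr_{x\sim D}[h(x)\ne f(x)]\le1/12$.
\end{quote}
For $0\le j\le d+1$ let $p_j=p+(d+1)(d+1-j)$. Say that $V\subseteq\HH$ \emph{$j$-supports} $f$ if
\[
\ld\{h\in V:h|_A=f|_A\}\ge j\qquad\text{for every }A\subseteq\X\text{ with }|A|\le p_j.
\]
A \emph{loss} is a function $\ell(f)$ equal to a fixed positive multiple of the number of errors of $f$ on some finite dataset. The \emph{score} of $f$ is
\[
s_\ell(f)=\max\Big(\{-1\}\cup\big\{j-a:\ 0\le j\le d,\ a\ge0,\ \{h\in\HH:\ell(h)\le a\}\ j\text{-supports }f\big\}\Big).
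\]
Since $\ell$ takes values in a discrete set, the maximum is attained and $s_\ell$ takes finitely many values. We will show that on realizable data at most
\[
B=(d+1)(p_0+1)^d=(2d)^{O(d)}
\]
functions score within less than $1$ of the maximum. Scores only decrease as examples arrive. It follows that only $O(dB)$ functions ever come near the top during a game, however the examples are chosen. \citet{San26} also bounds a sequence of candidates using Lyu's technique, for private prediction against an oblivious adversary.

\textbf{Surrogates.} Instead of publishing a selected function $f$, the learner publishes a fresh random approximation of $f$ in each round. The adversary can find the errors of past approximations but not those of the current one. Let $\F\supseteq\HH$ be the set of functions that, on every set of at most $p$ points, agree with some member of $\HH$.

\begin{definition}
An \emph{$(R,\beta)$-surrogate system} consists of distributions $\nu$ and $(\nu_f)_{f\in\F}$ on $T$-tuples of hypotheses, with two properties. First, under $\nu_f$ the entries are independent, and each differs from $f$ at any given point with probability at most $\beta$. Second, if $R<\infty$, then $\nu_f\le e^R\nu$ for all $f$.
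\end{definition}

\begin{lemma}\label{lem:surrogate}
There is always an $(\infty,0)$-surrogate system. If $\HH$ is finite, there is an $(O(d2^d\ln|\HH|),0)$-system. If $r<\infty$, there is an $(O(rT\ln(e/\beta)),\beta)$-system for every $\beta\in(0,1]$.
\end{lemma}

Algorithm~\ref{alg:release} releases a surrogate tuple. It measures the distance to instability~\citep{DL09,ST13} and tosses a coin whose bias climbs a shortest chain as that distance grows, as in optimal partition selection~\citep{DVGM22}. Fix a system with $\kappa(R)<\infty$. By Lemma~\ref{lem:basic}(a) we can choose
\[
a_0=0,\qquad \frac{\eps e^{-R}}2=a_1\link a_2\link\cdots\link a_n=1-\frac1{2T},\qquad n=1+\kappa\big(R+\ln\tfrac1\eps\big)+\kappa(\ln T).
\]
Given a scale $\Lambda$, let $\ell_S(f)$ be the number of errors of $f$ on $S$ divided by $\Lambda$. For $\theta>-1$, let $\phi_\theta(S)$ be the lexicographically first member of $\{f:s_{\ell_S}(f)\ge\theta\}$ if this set is finite and nonempty, and $\bot$ otherwise. A function with score above $-1$ lies in $\F$.

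\begin{algorithm}[ht]
\DontPrintSemicolon
\KwGlobal{surrogate system, biases $a_0,\dots,a_n$, scale $\Lambda$}
\KwInput{dataset $S$, level $\theta$}
$f\gets\phi_\theta(S)$. If $f=\bot$, output a sample from $\nu$ and stop.\;
Let $i\in\{0,\dots,n\}$ be largest such that $\phi_\theta(S')=f$ whenever $S'$ is obtained from $S$ by replacing at most $i$ examples.\;
With probability $a_i$ output a sample from $\nu_f$. Otherwise output a sample from $\nu$.\;
\caption{$\mathsf{Release}$}\label{alg:release}
\end{algorithm}

\textbf{One mechanism per example.} The learner needs only $O_d(1)$ releases. We give each release its own random share of the stream, and reserve one more share for counting mistakes. No example is then used twice, so composition is never needed. Random shares of an adaptive stream are representative for a Littlestone class~\citep{ABDMNY21}, so all shares produce nearly the same scores.

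Algorithm~\ref{alg:main} uses the parameters
\[
\gamma=\frac1{10(B+2)},\qquad \Gamma=5\gamma\mathbb Z\cap(-\tfrac12,d),\qquad J=(2d+1)B+1,\qquad G=1+J|\Gamma|,
\]
\[
\zeta=\frac{\gamma}{2(d+2)},\qquad \xi=\ln\big(2G(T+1)^{d+4}\big),\qquad
\Lambda=\frac n\gamma+\frac{2\xi}{\gamma\zeta}+2\beta T+\ln T+\frac{8\ln(2T^3)}\eps .
\]

\begin{algorithm}[ht]
\DontPrintSemicolon
\KwGlobal{horizon $T$ (the algorithm stops after round $T$), parameters as above}
Create $G$ empty groups, indexed by $0$ and by the pairs $(e,\theta)\in[J]\times\Gamma$.\;
\For{epoch $e=1,\dots,J$}{
 For each $\theta\in\Gamma$, run $\mathsf{Release}$ on group $(e,\theta)$ at level $\theta$ to get $(u^\theta_1,\dots,u^\theta_T)$.\;
 \ForEach{phase $\theta\in\Gamma$}{
  Start a new instance of $\mathsf{AboveThreshold}$ with threshold $\tau=8(d+2)\Lambda$.\;
  \Repeat{the instance answers $\top$}{
   In the next round $t$, publish $h_t=u^\theta_t$ and receive $(x_t,y_t)$.\;
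   Add $(x_t,y_t)$ to a uniformly random group $g_t$.\;
   Give the bit $\I[g_t=0\text{ and }h_t(x_t)\ne y_t]$ to the instance.\;
  }
 }
}
Publish the zero function in all remaining rounds.\;
\caption{Realizable learner}\label{alg:main}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Given an $(R,\beta)$-surrogate system with $\kappa(R)<\infty$, Algorithm~\ref{alg:main} is private. Against every realizable adaptive adversary, its expected number of mistakes is at most
\[
(2d)^{O(d)}\big(\kappa(R)+\beta T+\eps^{-1}\log T\big).
\]
\end{theorem}

Lemma~\ref{lem:surrogate} and Theorem~\ref{thm:upper} are proved in Appendix~\ref{app:upper}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For the lower bound, take a private learner with mistake bound $M$. The first round alone forces $M\ge1/2$, so $K=\lceil32M\rceil\le34M$. If $K>T/16$, then $k^\star<16K$. Otherwise Theorem~\ref{thm:lower} applies. For $r=\infty$ it gives $k^\star\le K$. For $r<\infty$ it shows, by monotonicity of $\kappa$ and $\kappa(0)=0$, that $k=\min\{T,80(d+1)K\}$ satisfies the inequality defining $k^\star$.

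For the upper bound we may assume $k^\star\le T/2$. If $r=\infty$, use the $(\infty,0)$-system. If $r<\infty$ and $\ln|\HH|\le T\ln(T/k^\star)$, use the system for finite classes; subadditivity gives $\kappa(R)=O(d2^dk^\star)$. In the remaining case use the third system with $\beta=k^\star/T$; subadditivity gives $\kappa(R)=O(rk^\star)$. Now apply Theorem~\ref{thm:upper}.
\end{proof}

\section{Agnostic Online Learning}\label{sec:agnostic}

For a class with $r<\infty$ we run exponential weights, with an amplified representation as the prior and a fresh draw in each round. It is well known that each draw is an instance of the exponential mechanism. The task is to bound the privacy cost of $T$ draws from the axioms alone.

We split the privacy loss into dyadic layers. The $j$-th layer has probability about $e^{-4^j}$, and we simulate it with one link of a chain witnessing $\kappa(4^j)$. Convexity then puts the layers together. The resulting learning rate is governed by
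\[
\Psi(T)=\sqrt T\sum_{j=0}^{\lceil\log_4T\rceil}\frac{\kappa(4^j)}{2^j}.
\]

\begin{theorem}\label{thm:agnostic}
Let $\HH$ have representation dimension $r<\infty$, and suppose $\Psi(T)\le T$. There is a private learner whose expected regret against every adaptive adversary is $O\big(r\,\Psi(T)\ln(eT/\Psi(T))\big)$.
\end{theorem}

If $\kappa(L)=L^{c+o(1)}$, then $\Psi(T)=T^{\max\{1/2,c\}+o(1)}$. This exponent is optimal for infinite classes: Theorem~\ref{thm:main} gives the lower bound $\Omega_d(\min\{T,\kappa(T)\})$, and regret $\Omega(\sqrt T)$ is unavoidable without privacy~\citep{BPS09}. In particular, under concentrated DP, realizability saves at most logarithmic factors for these classes. Theorems~\ref{thm:agnostic} and~\ref{thm:trichotomy} are proved in Appendix~\ref{app:agnostic}.

\section{Discussion and Future Work}

An adaptive adversary forces a learner for an infinite class to keep revealing information about its target. The mistake bound is, up to the slack in Theorem~\ref{thm:main}, the number of examples over which the privacy definition allows that information to be spread. Several questions remain open.

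\textbf{The logarithmic term.} Our bounds differ by an additive $\eps^{-1}\log T$, which matters when $k^\star$ is smaller than that. This happens for finite classes, and for approximate DP with large $\delta$, the regime studied by \citet{San26}. We do not know whether $\kappa$ determines the rate there.

\textbf{Agnostic rates.} We determine the exponent of the regret only when $\kappa$ has an exponent, and we do not determine the logarithmic factors. For irregular $\kappa$, the bound $\Psi(T)$ can be much larger than $\sqrt T+\kappa(T)$.

\textbf{Other label spaces.} Our score uses binary, total concepts. For partial classes and infinite label sets, finite Littlestone dimension does not imply private learnability~\citep{MSY26}, so any extension must take a different form.

\appendix

\section{Additional Preliminaries}\label{app:prelim}

\subsection{Proof of Lemma~\ref{lem:basic}}

Post-processing by a map that ignores its input shows that $P\approx P$ for every $P$.

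(a) Flipping a bit, and multiplying it by an independent $\ber(\theta)$ bit, are post-processing. The set of linked pairs is convex and contains $(a,a)$, $(a,b)$, $(b,a)$ and $(b,b)$, so it contains the square they span.

(b) We follow the usual reduction to randomized response~\citep{KOV15}. The measures
\[
U=\frac{(1-a)P-(1-b)Q}{b-a},\qquad V=\frac{bQ-aP}{b-a}
\]
are probability distributions, and $P=bU+(1-b)V$ and $Q=aU+(1-a)V$. So $(P,Q)$ is a post-processing of $(\ber(b),\ber(a))$. A linked pair $a<b$ exists because two distinct distributions are close. For this pair the two inequalities hold whenever $e^{-\eps}Q\le P\le e^\eps Q$ with $\eps$ small enough.

(c) By (a), clipping every term of a chain to $[e^{-L}/2,1/2]$ gives a chain. This proves the first claim and monotonicity. Multiplying a chain for $L$ by $e^{-L'}$ and appending a chain for $L'$ proves subadditivity. If $0<a<b\le1/2$, then $(1-a)/(1-b)\le b/a$. So $b\le e^\eps a$ implies $a\link b$, and $\kappa(L)\le\lceil L/\eps\rceil$. Finally, suppose $\kappa(L)\le k$ for all finite $L$. Pad the chains to length $k$ and take a convergent subsequence as $L\to\infty$. By closedness the limit is a chain from $0$ to $1/2$. \qed

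\subsection{Cost Functions of Standard Definitions}

Let $L\ge2$, let $\eps,\rho\le1$, and consider chains inside $[e^{-L}/2,1/2]$.

\textbf{Pure and approximate DP.} For pure DP, $\kappa(L)=\lceil L/\eps\rceil$. For $(\eps,\delta)$-DP with $0<\delta\le\eps/10$, a step multiplies $a+\delta/(e^\eps-1)$ by at most $e^\eps$. Conversely, $\lceil1/\eps\rceil$ additive steps lead from $0$ to $\delta/\eps$, and multiplicative steps do the rest. Hence $\kappa(L)=\Theta(\min\{L,\ln(\eps/\delta)\}/\eps)$.

\textbf{Definitions based on R\'enyi divergence.} For $a<b$ and $v=\ln(b/a)$, the formula for $D_\alpha$ gives
\begin{equation}\label{eq:renyi}
v-\frac{\ln(1/b)}{\alpha-1}\le D_\alpha(\ber(b)\,\|\,\ber(a))\le\min\{v,\ bve^{(\alpha-1)v}\}.
\end{equation}
The divergence in the other direction is at most $\ln(1/(1-b))$.

For $\rho$-zCDP, optimizing $\alpha$ in the left inequality gives $v=O(\sqrt{\rho L})$ for every step. Conversely, the numbers $\Pr[\mathcal N(0,1)>i\sqrt{2\rho}]\le e^{-\rho i^2}/2$, for $i=0,1,\dots$, form a chain, by post-processing of the Gaussian mechanism. So $\kappa(L)=\Theta(\sqrt{L/\rho})$, and we may take $\eps=\sqrt\rho$~\citep{BS16}. Both bounds on $\kappa$ also apply to $\sqrt{2\rho}$-Gaussian DP, which implies $\rho$-zCDP.

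For one fixed order $\alpha$, the left inequality gives $\ln(1/a)\le\frac\alpha{\alpha-1}\ln(1/b)+O(1)$. The right inequality allows $v=\ln(1/b)/(2\alpha)$ once $b$ is below a constant. So $\kappa(L)=\Theta(\log L)$.

Suppose finally that $D_\alpha\le\alpha^s$ is required for all $\alpha>1$, where $s>0$. Taking $\alpha=1+L^{1/(s+1)}$ in \eqref{eq:renyi} gives $v=O(L^{s/(s+1)})$. Conversely, $v=(\frac12\ln\frac1b)^{s/(s+1)}$ is allowed when $b\le e^{-2}$. Indeed, either $v\le\alpha^s$, or $\alpha v\le\frac12\ln\frac1b$ and the divergence is at most $v\sqrt b\le1$. So $\kappa(L)=\Theta(L^{1/(s+1)})$.

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We first find point functions inside $\HH$. The first step of the proof is the extraction of a good set by \citet{MS14}.

\begin{lemma}\label{lem:star}
If $N\ge4$ and $|\HH|\ge N^{3(d+1)}$, there are a function $f$, points $v_0,\dots,v_N\in\X$ and concepts $f_0,\dots,f_N\in\HH$ such that $f_i(v_j)\ne f(v_j)$ exactly when $i=j$.
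\end{lemma}

\begin{proof}
Let $\theta=1/(2(N+1)^2)\ge N^{-3}$. Start with a finite $V\subseteq\HH$ of size at least $\theta^{-(d+1)}$. While some point splits $V$ into two parts of size at least $\theta|V|$, replace $V$ by a part of smaller Littlestone dimension. This happens at most $d$ times. At the end $|V|\ge1/\theta$, and at every point less than a $\theta$ fraction of $V$ disagrees with the majority vote $f$ of $V$.

For $h\in V\setminus\{f\}$ choose a point $v(h)$ where $h$ and $f$ differ, and let $v(f)$ be arbitrary. Draw $f_0,\dots,f_N$ independently and uniformly from $V$, and put $v_i=v(f_i)$. Each of the $(N+1)^2$ required conditions fails with probability at most $\theta$. So all of them hold with probability at least $1/2$.
\end{proof}

\begin{lemma}\label{lem:attack}
Under the hypotheses of Theorem~\ref{thm:lower}, if $N\ge2^{10}$ and $|\HH|\ge N^{3(d+1)}$, then
\[
\kappa\big(\tfrac14\min\{\ln N,\ T\ln(T/K)\}\big)\le5K .
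\]
\end{lemma}

\begin{proof}
Take the configuration of Lemma~\ref{lem:star}, and set
\[
q=K/T,\qquad \lambda=\min\{T/(2K),\ (N/8)^{1/T}\}>1 .
\]
Let $A_t=\{i\in[N]:h_t(v_i)\ne f(v_i)\}$. Before round $t$, give $i\in[N]$ the weight $\lambda^{|\{t'<t:\,i\in A_{t'}\}|}$. Let $W_t$ be the total weight and $\pi_t$ the normalized distribution. These depend only on $h_1,\dots,h_{t-1}$, and for $t\le T$,
\begin{equation}\label{eq:flat}
\lambda\pi_t(i)\le\lambda^T/N\le1/8 .
\end{equation}

Fix a target $c\in[N]$. In round $t$ the adversary uses fresh coins to do one of three things. With probability $q$ it \emph{probes}, presenting $v_c$. With probability $\lambda q\le1/2$ it \emph{samples}, presenting $v_i$ for $i\sim\pi_t$. Otherwise it presents $v_0$. All labels are given by $f_c$, so the sequence is realizable.

\emph{The weights locate the target.} The adversary's coins in round $t$ are independent of $h_t$. So the expected number of mistakes is at least $q\,\E Y$, where
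\[
Y=\sum_{t=1}^T\big(\I[c\notin A_t]+\lambda\pi_t(A_t\setminus\{c\})\big).
\]
Thus $\E Y\le M/q\le T/32$, and $Y\le T/8$ with probability at least $3/4$. In that case $c$ has final weight at least $\lambda^{7T/8}$, and \eqref{eq:flat} gives $\lambda\sum_t\pi_t(A_t)\le T/4$. Using $\lambda-1\le\lambda\ln\lambda$, we get
\[
W_{T+1}=N\prod_{t=1}^T\big(1+(\lambda-1)\pi_t(A_t)\big)\le N\lambda^{T/4}.
\]
Hence the event $E_c=\{\pi_{T+1}(c)\ge\lambda^{T/2}/N\}$ has probability at least $3/4$.

\emph{Few examples depend on the target.} Call a round \emph{special} if the adversary probes, or samples $i=c$. By \eqref{eq:flat}, the expected number of special rounds is at most $9K/8$. So there are at most $5K$ of them with probability at least $3/4$.

Define game $j$ by keeping the first $j$ special rounds and modifying the later ones: a probe presents $(v_0,f(v_0))$, and a sample of $c$ presents $(v_c,f(v_c))$. Game $5K$ agrees with the original game until special round $5K+1$. Hence $E_c$ has probability at least $1/2$ in game $5K$. In game $0$, the law of the published hypotheses does not depend on $c$. At most $N\lambda^{-T/2}$ of the events $E_1,\dots,E_N$ can hold at once. So for some $c$, which we now fix, $E_c$ has probability at most $\lambda^{-T/2}$ in game $0$.

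Games $j-1$ and $j$ are the two sides of the privacy game in which the $j$-th special round is the challenge. The probabilities of $E_c$ in games $0,\dots,5K$ therefore form a chain, and Lemma~\ref{lem:basic}(c) gives
\[
\kappa\big(\tfrac T2\ln\lambda-\ln2\big)\le5K.
\]
Since $T/K\ge16$ and $N\ge2^{10}$, the argument of $\kappa$ is at least $\frac14\min\{\ln N,T\ln(T/K)\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose first that $|\HH|\ge2^{30(d+1)}$. If $\HH$ is finite, let $N$ be the largest integer with $N^{3(d+1)}\le|\HH|$. Then $N\ge2^{10}$ and $\ln|\HH|\le4(d+1)\ln N$. If $\HH$ is infinite, take $N$ with $\ln N\ge T\ln T$. In both cases the first claim follows from Lemma~\ref{lem:attack} and subadditivity.

For the remaining cases, let $\mu_S$ be the law of $h_t$, for a uniform $t\in[K]$, when the input begins with a fixed sequence $S$ of $K$ examples. Changing the examples one at a time shows that $\mu_S(E)$ and $\mu_{S'}(E)$ are joined by a chain of length $K$, for all $S,S'$ and $E$.

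Suppose $|\HH|<2^{30(d+1)}$. Choose a point $x$ on which two concepts differ, and let $S$ and $S'$ repeat $(x,0)$ and $(x,1)$, respectively. The event $h_t(x)=1$ has probability at most $1/32$ under $\mu_S$ and at least $31/32$ under $\mu_{S'}$. So $\kappa(1)\le K$, and $\kappa(\ln|\HH|)\le30(d+1)K$.

Finally, suppose the representation dimension is infinite. Fix any $S_0$ and any $L<\infty$. There are $h\in\HH$ and $D$ for which $E=\{u:\Pr_D[u\ne h]\le1/4\}$ has $\mu_{S_0}(E)\le e^{-L}/2$. On i.i.d.\ examples from $D$ labeled by $h$, the hypothesis $h_t$ has expected error at most $M/K\le1/32$. By Markov's inequality and averaging, $\mu_S(E)\ge1/2$ for some $S$. Thus $\kappa(L)\le K$ for every finite $L$, and $\kappa(\infty)\le K$.
\end{proof}

\section{Proofs of Lemma~\ref{lem:surrogate} and Theorem~\ref{thm:upper}}\label{app:upper}

\subsection{Surrogates}

The minimax step in the next lemma follows \citet{FX15}.

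\begin{lemma}\label{lem:pointwise}
Let $r<\infty$ and $\beta\in(0,1]$. There are distributions $\bar\mu$ and $(\bar\mu_f)_{f\in\F}$ over hypotheses such that $\bar\mu_f\le e^{O(r\ln(e/\beta))}\bar\mu$ and $\bar\mu_f\{u:u(x)\ne f(x)\}\le\beta$ for all $x$.
\end{lemma}

\begin{proof}
Let $\mu$ witness the representation dimension, and let $\mathcal P$ be the set of probability densities with respect to $\mu$ that are bounded by $e^r$. This set is convex and weakly compact in $L^2(\mu)$.

Fix $f\in\F$, a finite $A\subseteq\X$ and a distribution $D$ on $A$. By (Net), some $h\in\HH$ has $\Pr_D[h\ne f]\le1/12$. Conditioning $\mu$ on $\{u:\Pr_D[u\ne h]\le1/4\}$ gives a member of $\mathcal P$ whose expected disagreement with $f$ under $D$ is at most $1/3$. By the minimax theorem, one member of $\mathcal P$ disagrees with $f$ with probability at most $1/3$ at each $x\in A$. These conditions are weakly closed, so by compactness some $\mu_f\in\mathcal P$ satisfies them for all $x\in\X$.

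Let $m$ be the least odd integer above $18\ln(1/\beta)$. Let $\bar\mu$ and $\bar\mu_f$ be the laws of the majority vote of $m$ independent draws from $\mu$ and from $\mu_f$. Then $\bar\mu_f\le e^{rm}\bar\mu$, and Hoeffding's inequality bounds the error at each point by $e^{-m/18}\le\beta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:surrogate}]
For the first system, let $\nu_f$ be the point mass at $(f,\dots,f)$ and let $\nu$ be arbitrary. For the third, take $T$-fold products of the distributions in Lemma~\ref{lem:pointwise}.

For the second, use the point masses and let $\nu$ be their average, so that $R=\ln|\F|$. Call two points equivalent if every concept labels them equally. The dual class has VC dimension below $2^{d+1}$~\citep{Ass83}, so by Sauer's lemma the number of equivalence classes is some $m\le(|\HH|+1)^{2^{d+1}}$. Since $p\ge2$, each $f\in\F$ is constant on each equivalence class. Since $p\ge d+1$, the VC dimension of $\F$ is at most $d$. Sauer's lemma now gives $|\F|\le(m+1)^d$.
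\end{proof}

\subsection{Properties of the Score}

The following decomposition is adapted from \citet{Lyu25}.

\begin{lemma}\label{lem:count}
Let $0\le j\le d$. If $V\subseteq\HH$ does not $(j+1)$-support any function, then it $j$-supports at most $(p_0+1)^d$ functions.
\end{lemma}

\begin{proof}
For a set $\sigma$ of labeled examples, let $V_\sigma$ consist of the members of $V$ consistent with $\sigma$. We build a tree of such sets, with root $\emptyset$. A node $\sigma$ is a leaf if $\ld(V_\sigma)\le j$. Otherwise, for each $x$ choose a label $u(x)$ such that adding $(x,1-u(x))$ to $\sigma$ lowers $\ld(V_\sigma)$. Since $V$ does not $(j+1)$-support $u$, there is a set $A$ with $|A|\le p_{j+1}$ and $\ld\{h\in V:h|_A=u|_A\}\le j$. The children of $\sigma$ are the sets $\sigma\cup\{(x,1-u(x))\}$ for $x\in A$, and the leaf $\sigma\cup\{(x,u(x)):x\in A\}$.

The dimension drops along every edge. So the depth is at most $d$, there are at most $(p_0+1)^d$ leaves, and each leaf has at most $d+p_{j+1}=p_j-1$ examples. A function consistent with an internal node is consistent with one of its children, so every function is consistent with some leaf.

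Suppose two $j$-supported functions are consistent with the same leaf $\sigma$ and differ at $x$. Then $V_{\sigma\cup\{(x,0)\}}$ and $V_{\sigma\cup\{(x,1)\}}$ both have dimension at least $j$. This contradicts $\ld(V_\sigma)\le j$.
\end{proof}

\begin{lemma}\label{lem:score}
Let $\ell$ and $\ell'$ be losses.
\begin{enumerate}
\item[(a)] If $\ell\le\ell'$ on $\HH$, then $s_\ell\ge s_{\ell'}$.
\item[(b)] If $|\min\{\ell,d+2\}-\min\{\ell',d+2\}|\le\eta\le1$ on $\HH$, then $|s_\ell-s_{\ell'}|\le\eta$.
\item[(c)] If $s_\ell(f)>-1$, then $\ell(f)\le2(d+1)$.
\item[(d)] If $\ell(h)=0$ for some $h\in\HH$, then $s^\star=\max_fs_\ell(f)$ lies in $[0,d]$, and at most $B$ functions have $s_\ell(f)>s^\star-1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Enlarging a class preserves $j$-support, which gives (a).

For (b) and (c), let $s_\ell(f)=j-a>-1$ be witnessed by $V=\{h:\ell(h)\le a\}$. Then $a<d+1$. Under the hypothesis of (b), $V\subseteq\{h:\ell'(h)\le a+\eta\}$, so $s_{\ell'}(f)\ge s_\ell(f)-\eta$. This also holds when $s_\ell(f)=-1$, and (b) follows by symmetry. For (c), apply (Net) to the empirical distribution of the examples on which $f$ errs, if there are any. Some $h\in V$ agrees with $f$ on the net, and so errs on at least $11/12$ of these examples. Thus $\ell(f)\le\frac{12}{11}a$.

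For (d), a concept with zero loss has score at least $0$, and no score exceeds $d$. Put $V^j=\{h:\ell(h)<j+1-s^\star\}$. This class does not $(j+1)$-support any function. For $j=d$ this holds because $\ld(\HH)=d$. For $j<d$, such a function would have score above $s^\star$, since $\ell$ is discrete. Every $f$ with $s_\ell(f)>s^\star-1$ is $j$-supported by $V^j$ for some $0\le j\le d$. Now apply Lemma~\ref{lem:count}.
\end{proof}

\subsection{Privacy}

\begin{lemma}\label{lem:release}
If $S$ and $S'$ differ in one example, the output distributions of $\mathsf{Release}$ on $(S,\theta)$ and $(S',\theta)$ are close.
\end{lemma}

\begin{proof}
If $\phi_\theta(S)\ne\phi_\theta(S')$, or both equal $\bot$, then both distributions are $\nu$. Otherwise the two runs have the same $f$, and their indices $i$ differ by at most one. Equal indices give equal distributions. If both indices are positive, the two distributions are a post-processing of two linked coins. If the indices are $0$ and $1$, we must compare $\nu$ with $a_1\nu_f+(1-a_1)\nu$. These are equal when $R=\infty$. When $R<\infty$, the second lies between $(1-\eps/2)\nu$ and $(1+\eps/2)\nu$, and Lemma~\ref{lem:basic}(b) applies.
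\end{proof}

\begin{lemma}
Algorithm~\ref{alg:main} is private.
\end{lemma}

\begin{proof}
The group of the challenge example is a fresh uniform draw, so we may draw it before the game starts. By convexity it suffices to treat each value separately.

Suppose it is group $0$. Fix the adversary's coins, the other group assignments and the coins of all releases. The view is then a function of the sequence of $\mathsf{AboveThreshold}$ answers, and this function does not depend on the hidden bit. A given answer sequence determines the inputs of all instances, and the hidden bit changes at most one input of one instance. So the probability of that sequence changes by a factor of at most $e^\eps$, and the views are close.

Suppose it is group $(e,\theta)$. This group is read only by one call to $\mathsf{Release}$. Couple the two games so that they agree until that call, apart from the stored challenge example, and condition on this common history. If the call precedes the challenge or never occurs, the views have the same law. Otherwise its outputs are close by Lemma~\ref{lem:release}, and the rest of the game is the same randomized function of the output on both sides. Post-processing and convexity complete the proof.
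\end{proof}

\subsection{Mistake Bound}

We may assume $\eps\ge1/T$, since otherwise the claimed bound is trivial. Then Lemma~\ref{lem:basic}(c) gives $n\le\kappa(R)+O(\eps^{-1}\log T)$, and hence
\begin{equation}\label{eq:scale}
\Lambda\le(2d)^{O(d)}\big(\kappa(R)+\beta T+\eps^{-1}\log T\big).
\end{equation}

\textbf{Good events.} Let $b_1,\dots,b_T$ be bits such that $b_t$ is determined before $g_t$ is drawn. Fix a group $g$, and put $X=\sum_tb_t$ and $Y=\sum_tb_t\I[g_t=g]$. Since $e^{\pm\zeta}-1\le\pm\zeta+\zeta^2$, taking conditional expectations round by round gives $\E\exp(\pm\zeta(Y-X/G)-\zeta^2X/G)\le1$. So with probability at least $1-2e^{-\xi}$,
\begin{equation}\label{eq:sample}
|Y-X/G|\le\zeta X/G+\xi/\zeta\le\zeta X/G+\gamma\Lambda/2 .
\end{equation}
We use the following four events.
\begin{enumerate}
\item Inequality \eqref{eq:sample} holds for every group and every interval of rounds, when $b_t$ marks the errors in that interval of the learner or of any one expert from Fact~\ref{fact:experts}. There are at most $G(T+1)^{d+3}$ choices, so this fails with probability at most $1/T$. On this event, \eqref{eq:sample} holds for the errors of every $h\in\HH$.
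\item Every instance of $\mathsf{AboveThreshold}$ is accurate to within $\Lambda$. This fails with probability at most $1/T$.
\item Every call to $\mathsf{Release}$ with $i=n$ samples from $\nu_f$. This fails with probability at most $G/T$.
\item There are at most $\Lambda$ rounds in which the tuple in use was drawn from some $\nu_f$ and $h_t(x_t)\ne f(x_t)$. To bound the failure probability, generate each entry of such a tuple only when it is published. It is then independent of $x_t$ given the past, so each round is counted with conditional probability at most $\beta$. The count $Z$ satisfies $\E e^Z\le e^{2\beta T}$, so it exceeds $2\beta T+\ln T$ with probability at most $1/T$.
\end{enumerate}
Failures contribute at most $G+3$ to the expected number of mistakes. Assume from now on that all four events hold.

\textbf{Phases.} Suppose a phase contains $X$ mistakes, of which $Y$ fall in group $0$. Then $Y\le\tau+\Lambda+1$, and \eqref{eq:sample} gives $X=O(dG\Lambda)$. If the phase ends with $\top$, then $Y\ge\tau-\Lambda$, and \eqref{eq:sample} gives
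\begin{equation}\label{eq:phase}
X\ge G(\tau-2\Lambda)/2=(4d+7)G\Lambda .
\end{equation}
There are fewer than $G$ phases, and $G=(2d)^{O(d)}$. By \eqref{eq:scale}, it remains to show that the algorithm does not complete all $J$ epochs.

\textbf{There are few leaders.} Let $\bar\ell_t(f)$ be the number of errors of $f$ on the first $t$ examples, divided by $G\Lambda$. Let $s_t$ be the corresponding score and $s_t^\star$ its maximum. Call $f$ a \emph{leader at time $t$} if $s_t(f)>s_t^\star-1/2$.

Classify the times $t\in\{0,\dots,T\}$ by $\lfloor2s_t^\star\rfloor$, which takes at most $2d+1$ values. Let $t_0$ be the first time in the class of $t$. By Lemma~\ref{lem:score}(a), a leader $f$ at time $t$ has
\[
s_{t_0}(f)\ge s_t(f)>s^\star_t-1/2>s_{t_0}^\star-1 .
\]
By Lemma~\ref{lem:score}(d), at most $(2d+1)B=J-1$ functions are ever leaders.

\textbf{Each epoch releases a leader.} Consider an epoch that starts after $t$ examples. The interval $(s_t^\star-1/2,s_t^\star)$ has length $5\gamma(B+2)$. So it contains at least $B+1$ of the disjoint intervals $[\theta-2\gamma,\theta+2\gamma]$ with $\theta\in\Gamma$. By Lemma~\ref{lem:score}(d), one of them contains no value of $s_t$. Fix this $\theta$, and let $S$ be the content of the group used for it in this epoch.

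By \eqref{eq:sample}, $|\ell_S-\bar\ell_t|\le\zeta\bar\ell_t+\gamma/2$ on $\HH$. Since $\zeta(d+2)=\gamma/2$, the two losses differ by at most $\gamma$ after truncation at $d+2$. Let $S'$ be obtained from $S$ by replacing at most $n\le\gamma\Lambda$ examples. Then $|\ell_{S'}-\ell_S|\le\gamma$, so Lemma~\ref{lem:score}(b) gives $|s_{\ell_{S'}}-s_t|\le2\gamma$. Therefore
\[
\{f:s_{\ell_{S'}}(f)\ge\theta\}=\{f:s_t(f)\ge\theta\}.
\]
The right side is a finite nonempty set of leaders and does not depend on $S'$. So this call to $\mathsf{Release}$ has $i=n$, and it samples from $\nu_f$ for a leader $f$ at time $t$.

\textbf{Each completed epoch eliminates that leader.} If the epoch is completed, then so is phase $\theta$. By \eqref{eq:phase} and the fourth event, $f$ itself errs at least $(4d+6)G\Lambda$ times in that phase. At all later times $t'$ we have $\bar\ell_{t'}(f)>2(d+1)$. Lemma~\ref{lem:score}(c) then gives $s_{t'}(f)=-1$, so $f$ is never a leader again.

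Different completed epochs thus eliminate different leaders, and at most $J-1$ epochs are completed. This proves Theorem~\ref{thm:upper}. \qed

\section{Proofs for Section~\ref{sec:agnostic}}\label{app:agnostic}

\subsection{From Coins to General Distributions}

For distributions $P,Q$ and $z\in[0,\infty)$, let $\delta(z)$ be the larger of the total masses of $(P-e^zQ)_+$ and $(Q-e^zP)_+$. Thus $\delta(0)$ is their total variation distance. We use the convention $\ln(b/0)=\infty$.

\begin{lemma}\label{lem:layers}
Let $0=z_{-1}<z_0<\dots<z_m\le\infty$, where $z_m=\infty$ or $\delta(z_m)=0$. Let $w_0,\dots,w_m>0$ have sum at most $1/2$. Suppose that for each $j$ there are $a_j\link b_j$ with $a_j<b_j$ and
\[
b_j-a_j\ge\delta(z_{j-1})/w_j,\qquad \ln(b_j/a_j)\ge z_j/w_j .
\]
Then $P\approx Q$.
\end{lemma}

\begin{proof}
The hypothesis for $j=0$ gives $\delta(0)\le1/2$. Let $U=\min\{P,Q\}/(1-\delta(0))$, a probability distribution. Define
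\[
\Delta_j=\min\{P,e^{z_j}Q\}-\min\{P,e^{z_{j-1}}Q\},
\]
reading $\min\{P,e^\infty Q\}$ as $P$. Its mass $\tau_j$ is at most $\delta(z_{j-1})$, and $\Delta_j\le(e^{z_j}-1)U$ when $z_j<\infty$. Since $\sum_j\Delta_j=P-\min\{P,Q\}$, we have $P=U+\sum_j(\Delta_j-\tau_jU)$.

Put $P_j=U+(\Delta_j-\tau_jU)/w_j$. It has mass one, and
\[
P_j\ge\big(1-(b_j-a_j)\big)U\ge\frac{1-b_j}{1-a_j}\,U .
\]
If $a_j>0$, then $z_j<\infty$, and Bernoulli's inequality gives
\[
P_j\le\big(1+(e^{z_j}-1)/w_j\big)U\le e^{z_j/w_j}U\le(b_j/a_j)U.
\]
So $P_j\approx U$ by Lemma~\ref{lem:basic}(b). Define $Q_j\approx U$ in the same way, with $P$ and $Q$ exchanged. Mix the pairs $(P_j,U)$ and $(U,Q_j)$ with weight $w_j$ each, and give the remaining weight to $(U,U)$. The result is $(P,Q)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:agnostic}}

Write $\Psi=\Psi(T)$, and note that $\Psi\ge\sqrt T$. Let $\beta=\Psi/T$ and $\eta=1/(16\Psi)$. Take $\bar\mu$ and $\bar\mu_h\le e^R\bar\mu$ from Lemma~\ref{lem:pointwise}, where $R=O(r\ln(e/\beta))$. Let $C_t(u)$ be the number of errors of $u$ on the first $t$ examples. In round $t$ the learner draws $h_t$ afresh from the distribution $\pi_t$ with density proportional to $e^{-\eta C_{t-1}(u)}$ with respect to $\bar\mu$.

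\textbf{Regret.} For every sequence and every $h\in\HH$, Jensen's inequality and Hoeffding's lemma give
\[
-R-\eta\big(C_T(h)+\beta T\big)\le\ln\int e^{-\eta C_T}\,d\bar\mu\le-\eta\sum_{t=1}^T\Pr_{u\sim\pi_t}[u(x_t)\ne y_t]+\frac{\eta^2T}8 .
\]
Given the past, $h_t$ is independent of $(x_t,y_t)$. So the expected regret is at most $\beta T+R/\eta+\eta T/8=O(r\Psi\ln(eT/\Psi))$.

\textbf{Privacy.} Let $P,Q$ be the laws of an adversary's view, in either order, and let $Z=\ln(dP/dQ)$. Given the adversary's coins and the earlier hypotheses, the two datasets differ in at most one example. Hence $Z$ is a sum of $T$ conditional log-likelihood ratios, each in $[-2\eta,2\eta]$. Under $P$, each has conditional mean at most $2\eta^2$~\citep{BS16}. Put $\sigma=2\eta\sqrt T\le1/8$. Then $|Z|\le\sigma\sqrt T$, Pinsker's inequality gives $\delta(0)\le\sigma/2$, and Azuma's inequality gives
\[
P\big[Z>\sigma^2/2+\sigma x\big]\le e^{-x^2/2}\qquad(x\ge0).
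\]

Let $m=\lceil\log_4T\rceil$ and $z_j=2^{j+2}\sigma$ for $0\le j\le m$, so that $\delta(z_m)=0$. The mass of $(P-e^zQ)_+$ is at most $\E_P(Z-z)_+$. For $j\ge1$, integrating the tail bound from $x=\frac32\cdot2^j$ gives $\delta(z_{j-1})\le\sigma e^{-4^j}$. Together with the bound on $\delta(0)$, this yields
\begin{equation}\label{eq:tail}
\delta(z_{j-1})\le2\sigma e^{-4^j}\le z_je^{-4^j}/2\qqu(0\le j\le m).
\end{equation}

Put $v_j=4^j/\kappa(4^j)$. A shortest chain for $4^j$, clipped to $[e^{-4^j}/2,1/2]$, has a link $a_j\link b_j$ with $\ln(b_j/a_j)\ge v_j$. This link satisfies $b_j-a_j\ge a_jv_j\ge v_je^{-4^j}/2$. Take $w_j=z_j/v_j$. By \eqref{eq:tail}, both inequalities of Lemma~\ref{lem:layers} hold, and
\[
\sum_jw_j=4\sigma\sum_j\frac{\kappa(4^j)}{2^j}=8\eta\Psi=\frac12 .
\]
Hence $P\approx Q$. \qed

\subsection{Proof of Theorem~\ref{thm:trichotomy}}

An agnostic learner is also a realizable learner. So it suffices to prove necessity in the realizable setting and sufficiency in the agnostic setting. Finite Littlestone dimension is necessary in every case. If the definition is not singular, no chain can leave $0$, so $\kappa(\infty)=\infty$. Theorem~\ref{thm:main} then shows that finite representation dimension is necessary too.

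\textbf{Bounded definitions.} Here $\kappa(L)\ge L/\ln C$ for a constant $C>1$. An infinite class therefore has $k^\star=\Omega(T)$ and is not learnable. For a finite class, pass each of the $|\HH|$ error bits of each example through randomized response with parameter $\eps/|\HH|$, and run exponential weights on the released bits. This is pure $\eps$-DP. The conditional mean of each released bit is the same increasing affine function of the true bit. The usual regret bound and Azuma's inequality therefore give expected regret $O_{\HH,\eps}(\sqrt T)$.

\textbf{Intermediate definitions.} For every $C>1$ there is a linked pair with ratio at least $C$. By Lemma~\ref{lem:basic}(a), there is $b\in(0,1/2]$ with $bC^{-i-1}\link bC^{-i}$ for all $i\ge0$. So $\kappa(L)\le L/\ln C+O_C(1)$. As $C$ is arbitrary, $\kappa(L)=o(L)$. It follows that $\Psi(T)=o(T)$, and Theorem~\ref{thm:agnostic} gives sublinear regret whenever $r<\infty$.

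\textbf{Singular definitions.} There is $b>0$ with $0\link b$. Lemma~\ref{lem:layers}, with $m=0$, $z_0=\infty$ and $w_0=1/2$, shows that any two distributions at total variation distance at most $b/2$ are close. Hence $(\eps',\delta')$-DP implies privacy whenever $\eps',\delta'\le b/10$. Theorem~1.2 of \citet{LWY25} provides, for every Littlestone class, an $(\eps',\delta')$-DP learner with expected regret $\tilde O(d\sqrt T/\eps')+\tilde O_d(T^{1/3}/\eps'^{2/3})$ against adaptive adversaries, where $\tilde O$ hides factors polylogarithmic in $T/\delta'$. Taking $\eps'=b/10$ and $\delta'=\min\{b/10,T^{-\ln T}\}$ gives sublinear regret. \qed

\end{document}
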